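# THE SECOND SCALE BANK: SHARP THRESHOLDS FOR ADEQUACY CERTIFICATION AND COEFFICIENT INFERENCE FROM ONE PURE-ERROR SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variance estimate that has decided which regions to report need not remain usable for their confidence intervals. CertifyPAR therefore uses two independent pure-error samples, called banks, and leaves open whether the second is needed. We answer this question for its pooled and two-axis rules with equal static test levels. There are $M$ regions of $N$ rows, with unrestricted means and homoskedastic Gaussian errors, and certification uses all $m$ errors of a single bank. Margins and dimensions are fixed, $N,m\to\infty$, $\log M=o(m)$, and $M$ is at most polynomial in $N$. Simultaneous intervals valid conditional on every reporting pattern can match the known-variance width, uniformly in probability, if and only if
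$$m\gg\min\{M^2,\;M^{1/2}N^{3/4}\}.$$
At or below this order, the best worst-case width is larger by exactly $\sqrt{1+\tau^2}$, where $\tau$ is the pooled or within-cell adequacy margin. Intervals with exact conditional coverage have no finite inflation factor when $m=O(\min\{M^2,MN^{1/2}\})$. Two banks attain the known-variance width throughout the regime. The upper bounds use explicit intervals with finite-sample coverage, and the lower bounds allow arbitrary randomized confidence sets.

## 1 INTRODUCTION

Pure-error measurements make it possible to separate noise from lack of fit. CertifyPAR (Anonymous, 2026) uses them twice. One bank scales the equivalence tests that certify regions as adequately affine. Another scales the coefficient intervals, which then cover conditional on the complete pattern of reported and withheld regions. Appendix C of that paper shows that inserting the first bank into ordinary Student intervals can reduce 95% coverage to about 90%. It does not decide whether a better one-bank procedure exists, and it makes no claim that two banks are necessary.

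We ask how short the intervals can be when certification has used the whole bank. The difficulty is that every test compares a residual sum of squares with the same variance estimate. Given the residuals, the test outcomes confine that estimate to the gap between the last pass and the first failure. Conditioning on many outcomes can therefore remove almost all its information about the noise level.

We work in the Gaussian model of Section 3, with equal region sizes, static test levels, fixed margins, and the growth conditions (3). Our contributions are:

1. **A sharp threshold for one bank.** Known-variance width is attainable exactly when $m\gg\min\{M^2,M^{1/2}N^{3/4}\}$. At or below this order the optimal inflation factor is $\sqrt{1+\tau^2}$ (Theorem 2). A second bank removes the inflation if and only if its size diverges (Corollary 4).
2. **One-bank intervals with finite-sample coverage.** We construct upper bounds for the noise level that hold conditional on every reporting pattern (Proposition 1). The certification rule is unchanged. The construction that reaches $M^{1/2}N^{3/4}$ checks whether failed statistics crowd against their cutoff.
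3. **A separation between conservative and exact inference.** Exact procedures, and procedures that also condition on the residuals, need $m\gg\min\{M^2,MN^{1/2}\}$ to attain any finite factor (Theorem 3). Between the two thresholds, conservative intervals attain known-variance width while every exact procedure has unbounded inflation.

## 2 Related Work

**Adequacy certification.** The model, reporting rules, and coverage requirement come from Anonymous (2026). That paper analyzes two particular substitutes for the inference bank: the certification scale and the pooled residual scale. We optimize over all confidence sets.

**Selective inference with unknown variance.** Conditional undercoverage after an $F$-test goes back to Olshen (1973). Fithian et al. (2014) develop selective $t$-tests and the notion of leftover information. Loftus & Taylor (2015), Yun & Barber (2023), and McGough et al. (2025) obtain exact pivots by further conditioning. Gao et al. (2024) instead plug in an asymptotic overestimate of the variance. Our intervals also use an overestimate, but it has a finite-sample guarantee on every pattern, however unlikely. We know of no earlier threshold for the size of a variance sample shared by many selection tests.

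**Length of conditional intervals.** Kivaranovic & Leeb (2021) show that polyhedral intervals can have infinite expected length. The closest lower bound is due to Hoff & Tokdar (2025), for the largest of several normal observations with known variances. They show by completeness that exact selective coverage forces coverage given the unselected observations, and deduce infinite expected width. They note that this argument leaves conservative procedures open. We borrow their completeness step. Our lower bounds concern width with nonvanishing probability, and Theorem 2 includes conservative procedures.

**Proof techniques.** Confounding a random mean with extra noise and bounding the second moment of a mixture are standard devices; see Baraud (2002, 2004) for related Gaussian lower bounds. Our upper bounds invert an e-value (Vovk & Wang, 2021). Comparing densities on the two sides of a cutoff is the idea of McCrary's (2008) manipulation test. Here that comparison bounds the selection bias of a variance estimate.

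## 3 Problem Setting

Each of $M$ frozen, eligible regions has $N$ audit rows and a full-rank design with $d$ columns. The responses are independent Gaussians with unrestricted means and unknown common variance $\sigma^2$. In orthonormal coordinates, region $g$ supplies independent fitted and residual components
$$Z_g\sim N_d(\theta_g,\sigma^2I),\qquad R_g\sim N_{N-d}(\nu_g,\sigma^2I).\tag{1}$$
One projection coefficient is requested per region. Choose the basis so that $Z_{g1}$ is its least-squares estimate divided by its unit-noise standard error. The target is then $\theta_{g1}$. Write $Z$ and $R$ for the stacked vectors. An independent bank of $m$ pure errors has mean square $S^2\sim\sigma^2\chi_m^2/m$.

**Reporting rules.** The pooled rule has one axis, of rank $N-d$. The two-axis rule with $J\ge2$ cells splits $R_g$ into an A block of rank $N-Jd$ and an H block of rank $(J-1)d$. Let $\mathcal U$ be the set of axes. Axis $u$ has rank $r_u$, margin $\tau_u>0$, and squared block norm $Q_{u,g}$. With equal static levels, the reported set is
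$$\widehat{\mathcal S}=\{g:Q_{u,g}<k_uS^2\text{ for all }u\in\mathcal U\},\qquad k_u=r_u\,F^{-1}_{r_u,m,N\tau_u^2}\!\left(\frac{\alpha}{|\mathcal U|M}\right),\tag{2}$$
where $F_{r,m,\lambda}$ is the noncentral-$F$ CDF. This rule controls familywise false certification at level $\alpha$ (Anonymous, 2026, Corollaries 2 and 27). Call the pooled or A axis the *main axis*, and write $Q_g,r,\tau,k$ for its quantities.

**Coverage.** A procedure returns a measurable set $C_g\subseteq\mathbb R$ for each reported region. It may use all the data and independent randomization. Let $\mathcal E$ be the event that some reported set misses its target. A procedure is

- *valid* if $\mathbb P(\mathcal E\mid\widehat{\mathcal S}=s)\le\gamma$ for every pattern $s$ and every $(\theta,\nu,\sigma)$;
- *exact* if equality always holds for nonempty $s$;
- *residual-valid* if $\mathbb P(\mathcal E\mid\widehat{\mathcal S},R)\le\gamma$ almost surely, for every $(\theta,\nu,\sigma)$.

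**Asymptotic regime.** Fix $d$, $J$, the margins, $\alpha,\gamma\in(0,1)$, and an integer $p\ge1$. All limits are along sequences with
$$N\to\infty,\qquad m\to\infty,\qquad \log M=o(m),\qquad M\le N^{2p}.\tag{3}$$

**Width.** We compare average Lebesgue measure with the length of the known-variance Bonferroni interval. With $z_q=\Phi^{-1}(q)$, the relative width is
$$\mathrm{RW}=\frac{|\widehat{\mathcal S}|^{-1}\sum_{g\in\widehat{\mathcal S}}|C_g|}{2\sigma z_{1-\gamma/(2|\widehat{\mathcal S}|)}},$$
and $\mathrm{RW}=0$ when nothing is reported. A sequence of procedures *attains factor* $\kappa$ if $\sup_{\theta,\nu,\sigma}\mathbb P(\mathrm{RW}>\kappa+\epsilon)\to0$ for every $\epsilon>0$.

## 4 One-Bank Intervals

We first describe the simplest case, then give the general scale bound.

### 4.1 Core case: an empty gap above the cutoff

Put $X_{u,g}=\log\{Q_{u,g}/(k_uS^2)\}$, so that a test passes when $X_{u,g}<0$. If no statistic lies in $[0,h)$, multiplying $S^2$ by $e^h$ leaves the pattern unchanged. When $S$ is well below $\sigma$ and $h$ is small, this move raises the bank's density by a factor exponential in $mh$. An empty gap is therefore evidence against underestimation, even conditional on the pattern.

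### 4.2 Shift weights

Fix $h>0$ and $b\ge1$. A statistic $B=B(R,S)\ge0$ is a *shift weight* if, for all parameters and patterns,
$$\mathbb E\big[B\,\mathbf 1\{\widehat{\mathcal S}=s\}\mid S^2=v\big]\le\mathbb P(\widehat{\mathcal S}=s\mid S^2=e^hv)\quad\text{whenever }v\le\sigma^2/b.\tag{4}$$
For $0<\delta<\gamma$, define
$$\bar\sigma^2=S^2\max\left\{b,\ \frac{e^h-1}{\big[h-\frac2m\log\frac1{\delta B}\big]_+}\right\},\qquad C_g=Z_{g1}\pm z_{1-(\gamma-\delta)/(2|\widehat{\mathcal S}|)}\,\bar\sigma.\tag{5}$$
A zero denominator, including the case $B=0$, gives $\bar\sigma=\infty$. We use three weights.

**Constant weight.** Take $B=1/2$ and $b=\max\{1,e^hk/x_M\}$, where $x_M$ is the $1/(2M)$ quantile of $\chi_r^2$.

**Gap weight.** Take $b=1$ and $B=\mathbf 1\{\text{no }X_{u,g}\text{ lies in }[0,h)\}$.

**Kernel weight.** When the statistics are too dense to leave a gap, we compare their densities on the two sides of zero. Let
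$$P_-(z)=1-(1-z^{-1})^{2p},\qquad P_+(z)=1+(z-1)^{2p}(3z-1).$$
The first contains only negative powers of $z$ and the second only positive powers. Define coefficients $\beta_i$, with $\beta_0=0$, by
$$\sum_{i=-2p}^{2p+1}\beta_iz^i=P_-(z)-P_+(z)=-(z-1)^{2p}(z^{-2p}+3z-1).\tag{6}$$
With $\omega_u(x)=\exp\{-\tfrac{k_u}2(e^x-1-x)\}$, set $b=1$ and
$$\psi_u(x)=k_u\int_{1/k_u}^{2/k_u}\sum_i\beta_i\,\mathbf 1\{0\le x-iw<h\}\frac{\omega_u(x-iw)}{\omega_u(x)}\,dw,\qquad B=\prod_{u,g}\{1+\psi_u(X_{u,g})\}.\tag{7}$$
This choice requires, on each axis,
$$k_u\ge(4p+3)^2,\qquad 20\cdot4^pk_uh\le1.\tag{8}$$

**Algorithm 1** One-bank certification and inference

1. **Before responses:** Choose a weight, $h$, and $\delta$ from $(M,N,m)$, as in Appendix A.4.
2. **Certification:** Apply (2) with the whole bank.
3. **Inference:** Evaluate $B$ and report the intervals (5).

## 5 Theoretical Guarantees

**Proposition 1** (Finite-sample coverage)**.** *Under (1) and (2), the intervals (5) are valid for each of the three weights, provided (8) holds for the kernel weight. With the gap weight they are residual-valid.*

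Define
$$m_*=\min\{M^2,M^{1/2}N^{3/4}\},\qquad m_{**}=\min\{M^2,MN^{1/2}\},\qquad \kappa_*=\sqrt{1+\tau^2}.$$
The following results assume (1)–(3) and hold for both reporting rules.

**Theorem 2** (Threshold and price of one bank)**.**

1. *If $m/m_*\to\infty$, valid procedures attain factor $1$.*
2. *Valid procedures always attain factor $\kappa_*$.*
3. *If $m=O(m_*)$, then every sequence of valid procedures and every $\kappa<\kappa_*$ satisfy*
$$\liminf\ \sup_{\theta,\nu,\sigma}\mathbb P(\mathrm{RW}>\kappa)>0.\tag{9}$$
*If $m=o(m_*)$, the left side is at least $1-\gamma$.*

Passing to subsequences shows that factor one is attainable if and only if $m/m_*\to\infty$.

**Theorem 3** (Exactness and conditioning on residuals)**.**

1. *If $m/m_{**}\to\infty$, residual-valid procedures attain factor $1$.*
2. *If $m=O(m_{**})$, every sequence of exact or residual-valid procedures satisfies (9) for every finite $\kappa$. If $m=o(m_{**})$, the left side is at least $1-\gamma$.*

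**Corollary 4** (Necessity of the second bank)**.** *Suppose $m=O(m_*)$. Give the procedure $m_I$ further independent pure errors that are not used in (2). Valid procedures then attain factor one if and only if $m_I\to\infty$. If $m_I$ is bounded, they attain no factor below $\kappa_*$.*

Table 1: Width guarantees under (1)–(3), with $m$ pure errors in total.

| Procedures | Factor one is attainable | At or below the threshold |
|---|---|---|
| Two banks of about $m/2$ each | Always | Not applicable |
| One bank, valid | Iff $m\gg m_*$ | Best factor is $\sqrt{1+\tau^2}$ |
| One bank, residual-valid | Iff $m\gg m_{**}$ | No finite factor, also for exact procedures |

**An example.** Let $M=N$ and $\tau=0.75$, the source paper's benchmark margin. Two banks attain known-variance width once $m\gg\log N$. One bank needs $m\gg N^{5/4}$, and when $m=O(N^{5/4})$ its intervals must be 25% wider in the worst case. Exact one-bank procedures have unbounded inflation up to $m\asymp N^{3/2}$.

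**Interpreting the exponents.** The following picture is informal. If $S$ underestimates $\sigma$ by a constant factor, the bank's likelihood pulls $\log S^2$ upward at a rate of order $m$. Each withheld region can resist at a rate of order at most $N$. For $m\ge N$, about $m/N$ failed statistics must then crowd within $1/N$ of the cutoff. That window may already hold about $M/\sqrt N$ statistics. The crowd is hidden by counting noise when $m/N\lesssim(M/\sqrt N)^{1/2}$, which is $m\lesssim M^{1/2}N^{3/4}$.

**Limits.** The lower bounds concern rule (2), which uses the whole bank. Splitting the bank avoids them by changing that rule. They are worst-case statements, proved with many regions near the margin. We do not treat Holm allocation, shrinking margins, or superpolynomial $M$. The constants in (8) are large, and we make no claim about the kernel weight at moderate sample sizes.

## 6 Conclusion

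Under the stated Gaussian model and growth conditions, CertifyPAR's second bank can be dropped without first-order loss exactly when the first is much larger than $\min\{M^2,M^{1/2}N^{3/4}\}$. At or below that size, the loss is the factor $\sqrt{1+\tau^2}$, so the adequacy margin also sets the price of scale reuse. Open questions include the threshold under Holm allocation and sharp constants in the critical window.

## APPENDIX GUIDE

| Question | Location |
|---|---|
| Why do the one-bank intervals cover? | Appendices A.2 and A.3 |
| Why do they attain the stated widths? | Appendix A.4 |
| Why does exactness force conditioning on residuals? | Appendix B.1 |
| Why can no procedure do better? | Appendices B.2–B.5 |

## A ONE-BANK CONSTRUCTION: COVERAGE AND WIDTH

### A.1 Notation and Gaussian tools

Constants $c,C>0$ depend only on quantities held fixed. Put $\ell=\min\{m,N\}$, so that $\log M=o(\ell)$. Define
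$$\Delta_*=\frac{m^2}{M\ell^{3/2}}=\max\left\{\frac{\sqrt m}{M},\frac{m^2}{MN^{3/2}}\right\},\qquad \Delta_{**}=\frac{m}{M\sqrt\ell}=\max\left\{\frac{\sqrt m}{M},\frac{m}{M\sqrt N}\right\}.$$
Then $\Delta_*$ tends to zero, stays bounded, or diverges exactly when $m/m_*$ does. The same holds for $\Delta_{**}$ and $m/m_{**}$.

The cutoff $k_u$ is a quantile of $\chi^2_{r_u}(N\tau_u^2)/(\chi_m^2/m)$, at a level between $e^{-o(\ell)}$ and $\alpha$. By Chernoff's bound, a fixed relative deviation of the numerator or denominator from its mean has probability at most $2e^{-c\ell}$. The same reasoning applies to $x_M$. Hence
$$k/N\to\kappa_*^2,\qquad k_H/N\to\tau_H^2,\qquad x_M/N\to1.\tag{10}$$

Let $G_a(y)=y^ae^{-y}/\Gamma(a)$. Stirling's lower bound gives $G_a(y)\le\sqrt a\,(ey/a)^ae^{-y}$. The factor after $\sqrt a$ is at most one, and at most $e^{-a}$ when $a\ge e^2y$. Thus
$$G_a(y)\le\min\{\sqrt a,\ C(1+\sqrt y)\}\qquad(a,y>0).\tag{11}$$
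In particular, the density of $\log S^2$ is at most $\sqrt m$.

A noncentral chi-square law is a Poisson mixture of central ones. Given $S^2=v$, the statistic $X_{u,g}$ therefore has density
$$f(x)=\sum_{j\ge0}\pi_jG_{r_u/2+j}(\zeta e^x),\qquad \zeta=\frac{k_uv}{2\sigma^2},\tag{12}$$
with Poisson probabilities $\pi_j$. This series defines an entire function of $x$.

**Lemma 5** (Uniform smoothness)**.** *If $k_u\ge4$ and $\sigma^2/2\le v\le2\sigma^2$, then $|f(x)|\le C\sqrt{k_u}$ for complex $|x|\le2/\sqrt{k_u}$, uniformly in the noncentrality.*

*Proof.* Write $x=x_1+\mathrm ix_2$. Each term of (12) has modulus equal to its value at $x_1$ multiplied by $\exp\{\zeta e^{x_1}(1-\cos x_2)\}$. Since $\zeta\le k_u$, $x_1\le1$, and $x_2^2\le4/k_u$, this multiplier is at most $e^{2e}$. Apply (11) and sum. □

### A.2 From a shift weight to coverage

**Lemma 6** (Conditional scale bound)**.** *If (4) holds, then $\mathbb P(\bar\sigma<\sigma\mid\widehat{\mathcal S}=s)\le\delta$, and the intervals (5) are valid. If (4) also holds conditional on $R$, they are residual-valid.*

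*Proof.* Let $f_0$ be the density of $\log S^2$. Then
$$D(v):=\frac{f_0(\log v+h)}{f_0(\log v)}=\exp\left\{\frac m2\left[h-(e^h-1)\frac v{\sigma^2}\right]\right\}.$$
By (4),
$$\mathbb E\big[BD(S^2)\mathbf 1\{S^2\le\sigma^2/b,\ \widehat{\mathcal S}=s\}\big]\le\int f_0(y+h)\,\mathbb P(\widehat{\mathcal S}=s\mid S^2=e^{y+h})\,dy=\mathbb P(\widehat{\mathcal S}=s).$$
On $\{\bar\sigma<\sigma\}$, definition (5) gives $S^2<\sigma^2/b$ and $BD(S^2)>1/\delta$. Markov's inequality proves the scale bound.

The vector $Z$ is independent of $(R,S)$. Given $(R,S)$ with $\bar\sigma\ge\sigma$, Bonferroni's inequality bounds noncoverage by $\gamma-\delta$. Adding the two errors proves validity. Since $S$ is independent of $R$, the whole argument can also be run conditional on $R$. □

### A.3 The three weights

**Lemma 7** (One-sided kernel)**.** *Fix an axis, suppress its index, and assume (8). Then $|\psi|\le1/2$. Given $S^2=v\le\sigma^2$,*
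$$\mathbb E[(1+\psi(X))\mathbf 1\{X<0\}]\le\mathbb P(X<h),\qquad \mathbb E[(1+\psi(X))\mathbf 1\{X\ge0\}]\le\mathbb P(X\ge h).\tag{13}$$
*Given $S^2=v\in[\sigma^2/2,2\sigma^2]$,*
$$|\mathbb E\psi(X)|\le Chk^{1/2-p},\qquad \mathbb E\psi(X)^2\le Ch^2k^{3/2}.\tag{14}$$

*Proof.* By (8), $h\le1/k$, and $\psi$ vanishes outside $|x|\le(4p+3)/k\le k^{-1/2}$. On this set $1/\omega(x)\le e^{kx^2/2}<2$, while $\omega\le1$ on the real line. For each $i\neq0$, the indicator in (7) restricts $w$ to a set of length at most $h$. Since $\sum_i|\beta_i|\le5\cdot4^p$,
$$|\psi|\le10\cdot4^pkh\le1/2.$$

Terms with $i<0$ are supported on $x<0$, and terms with $i>0$ on $x>0$. Put $q=f/\omega$. After substituting $y=x-iw$, term $i$ contributes
$$k\int_{1/k}^{2/k}\int_0^h\omega(y)\,\beta_i\,q(y+iw)\,dy\,dw\tag{15}$$
to $\mathbb E\psi(X)$. By (12),
$$q(x)=e^{-k/2}e^{-kx/2}\exp\{(k/2-\zeta)e^x\}\sum_j\pi_j\frac{\zeta^{r/2+j}e^{(r/2+j)x}}{\Gamma(r/2+j)}.$$
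If $v\le\sigma^2$, then $\zeta\le k/2$. Expanding the exponential gives $q(x)=\sum_\lambda c_\lambda e^{\lambda x}$ with $c_\lambda\ge0$ and $\lambda\ge-k/2$. For $1/k\le w\le2/k$ we have $e^{\lambda w}\ge e^{-1}>1/3$, so $P_-(e^{\lambda w})\le1\le P_+(e^{\lambda w})$. Consequently,
$$\sum_{i<0}\beta_iq(y+iw)\le q(y),\qquad \sum_{i>0}\beta_iq(y+iw)\le-q(y).$$
By (15), the negative terms contribute at most $\mathbb P(0\le X<h)$ and the positive terms at most $-\mathbb P(0\le X<h)$. This proves (13).

Now let $v\in[\sigma^2/2,2\sigma^2]$. On the complex disk $|x|\le2/\sqrt k$ we have $|1/\omega|\le e^2$, so Lemma 5 gives $|q|\le C\sqrt k$. Cauchy's estimate yields $|q^{(2p)}|\le Ck^{p+1/2}$ on $|x|\le k^{-1/2}$. By (6), $\sum_i\beta_iq(y+iw)$ is a combination of three finite differences of order $2p$ and step $w$. Its modulus is therefore at most $Cw^{2p}k^{p+1/2}\le Ck^{1/2-p}$. Substitution in (15) proves the first bound in (14).

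Finally, $|\psi|\le Ckh$, and its support has probability at most $C/\sqrt k$ by Lemma 5. This proves the second bound. □

*Proof of Proposition 1.* By Lemma 6, it suffices to check (4). Given $S$, all the statistics $X_{u,g}$ are independent.

*Constant weight.* The pattern probability is a product over regions. Replacing $v$ by $e^hv$ increases each reported region's factor. If $v\le\sigma^2/b$, then $ke^hv\le\sigma^2x_M$. Since $Q_g/\sigma^2$ stochastically dominates $\chi_r^2$, each withheld region's new factor is at least $1-1/(2M)$, while its old factor was at most one. Their product is at least $1/2$, which proves (4).

*Gap weight.* When $B=1$, the patterns at $v$ and $e^hv$ coincide. Thus (4) holds for each fixed $R$.

*Kernel weight.* Fix the pass or fail outcome of every test and multiply the corresponding inequalities (13). The right side is the probability of those outcomes at $S^2=e^hv$. Sum over the outcomes that produce $s$. □

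### A.4 Width of the intervals

*Proof of Theorem 2, parts 1–2, and Theorem 3, part 1.* In each case we choose $h\to0$ with $mh\to\infty$, and set $\delta=1/(mh)$. At the finitely many indices where a side condition fails, report $\mathbb R$.

Suppose that $b\to\kappa^2$ and that $[\log(1/B)]_+/(mh)\to0$ in probability, uniformly in the parameters. Since $S/\sigma\to1$, definition (5) gives $\bar\sigma/\sigma\to\kappa$ in the same sense. Also,
$$z_{1-(\gamma-\delta)/(2j)}\big/z_{1-\gamma/(2j)}\to1\quad\text{uniformly in }j\ge1.$$
This follows from continuity for bounded $j$, and from the equivalence of both quantiles to $\sqrt{2\log j}$ for large $j$. Factor $\kappa$ is therefore attained. It remains to check the two suppositions. Let $\mathcal G=\{\sigma^2/2\le S^2\le2\sigma^2\}$, whose probability tends to one.

*Constant weight.* Take $h=m^{-1/2}$. By (10), $b\to\kappa_*^2$. This proves Theorem 2, part 2.

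*Gap weight.* Suppose $\Delta_{**}\to\infty$ and take $h=(mM\sqrt\ell)^{-1/2}$, so that $mh=\Delta_{**}^{1/2}$. If $m\le N$, the density bound for $\log S^2$ gives $\mathbb P(0\le X_{u,g}<h)\le h\sqrt m$. If $m>N$, then $h\le N^{-3/4}$, and Lemma 5 bounds this probability on $\mathcal G$ by $Ch\sqrt N$. Hence
$$\mathbb P(B=0)\le\mathbb P(\mathcal G^c)+CMh\sqrt\ell=\mathbb P(\mathcal G^c)+C\Delta_{**}^{-1/2}\to0.$$
This proves Theorem 3, part 1. It also proves Theorem 2, part 1, along indices with $M\le\sqrt N$, where $m_*=m_{**}$.

*Kernel weight.* Along indices with $M>\sqrt N$, we have $m_*=M^{1/2}N^{3/4}\ge N$. Take $h=h_0/m_*$. For a small constant $h_0$, condition (8) eventually holds by (10), and $mh\to\infty$ by assumption. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, conditional independence and (14) give, on $\mathcal G$,
$$\mathbb E\big([\log(1/B)]_+\mid S\big)\le C\left\{MhN^{1/2-p}+(Mh^2N^{3/2})^{1/2}+Mh^2N^{3/2}\right\}.$$
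Here $Mh^2N^{3/2}=h_0^2$, and the first term is bounded because $M\le N^{2p}$. Markov's inequality completes the proof. □

## B LOWER BOUNDS FOR ARBITRARY CONFIDENCE SETS

We build a data distribution with noise level one. We then reweight it into a mixture of pattern-conditional laws with a larger noise level. The procedure must cover under the reweighted law, and a second-moment bound transfers the resulting width back.

### B.1 Exact procedures are residual-valid

Fix $\theta$ and a nonempty pattern $s$. Given $\widehat{\mathcal S}=s$, the data follow an exponential family with sufficient statistic
$$T=\big(R,\ \|Z-\theta\|^2+\|R\|^2+mS^2\big).$$
Its natural parameter $(\nu/\sigma^2,-1/(2\sigma^2))$ ranges over an open set, so $T$ is complete (Lehmann & Romano, 2005, Theorem 4.3.1). Exactness forces $\mathbb P(\mathcal E\mid T,\widehat{\mathcal S}=s)=\gamma$ almost surely. Averaging given $R$ proves residual validity. As noted in Section 2, this step follows Hoff & Tokdar (2025).

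Two cases remain, and we treat them together.

- **Case I** (Theorem 2, part 3): the procedures are valid, $\kappa<\kappa_*$, and $\Delta:=\Delta_*$ is bounded.
- **Case II** (Theorem 3, part 2): the procedures are residual-valid, $\kappa<\infty$, and $\Delta:=\Delta_{**}$ is bounded.

In both cases $m=O(M^2)$, so $M\to\infty$. We may assume $\kappa\ge1$. All statements below hold at sufficiently large indices.

### B.2 A least favorable mixture

Fix $\bar\kappa>\kappa$, with $\bar\kappa<\kappa_*$ in Case I, and put $\vartheta=(1-\bar\kappa^{-2})/2$. Fix $\rho_0\in(1,\kappa_*^2)$, with $\rho_0>\bar\kappa^2$ in Case I. In Case I also fix $\epsilon\in(0,1)$ with $\kappa_*^2/(1+\epsilon)>\bar\kappa^2$ and, for the two-axis rule, $\epsilon<\tau_H^2/(4\kappa_*^2)$. Set
$$n=\begin{cases}\lceil m/(\epsilon r)\rceil&\text{in Case I},\\ 1&\text{in Case II},\end{cases}\qquad t=\frac{\vartheta m}{n}.$$
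Then $n\le Cm/\ell$ and $t\ge c\ell$. In Case I, also $2t/r\le\epsilon$.

Fix $K\ge1$ and put $\varsigma=K/\sqrt\ell\to0$. The constants $c,C$ below do not depend on $K$. Let $U$ have a fixed smooth density $f_U$ supported in $[0,1]$. For an independent $V\sim\chi_r^2/r$, define
$$\xi=1+\varsigma U,\qquad W=\xi V,\qquad \varphi(x)=\mathbb E\big[e^{-t(W-x)}\mathbf 1\{W\ge x\}\big].$$

**Lemma 8** (Shape of $\varphi$)**.** *The function $\varphi$ has a maximizer $x_*$, and $\varphi_*=\varphi(x_*)$ satisfies*
$$\varphi_*\ge\frac c{t\varsigma},\qquad \varphi(x)\ge\varphi_*\left\{1-\frac{C(x-x_*)^2}{\varsigma^2}\right\}\text{ for all }x,\qquad |x_*-1|\le C\varsigma.$$

*Proof.* The function $t\varphi$ is the density of $W'=W-E/t$, where $E$ is an independent standard exponential variable. It is continuous and vanishes at infinity, so it has a maximizer. Since $1/r\le C\varsigma^2$ and $1/t\le C\varsigma$, we have $\mathbb E(W'-1)^2\le C\varsigma^2$. Half the mass of $W'$ therefore lies in an interval of length $C\varsigma$. This gives the first bound.

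The density of $W$ is $\mathbb E[(\varsigma V)^{-1}f_U((x/V-1)/\varsigma)]$. Its second derivative is bounded in modulus by $C\varsigma^{-3}\mathbb EV^{-3}\le C\varsigma^{-3}$. Convolution preserves this bound. Taylor's theorem at $x_*$, combined with the first bound, gives the second.

The first two bounds show that $W'$ has mass at least $c$ within $\varsigma$ of $x_*$. The second-moment bound then gives $|x_*-1|\le C\varsigma$. □

Define
$$\rho=\frac k{rx_*}\to\kappa_*^2,\qquad \sigma_1=(1-2\vartheta x_*)^{-1/2}\to\bar\kappa,\qquad M'=\lceil M/2\rceil.$$
Fix $V_0$ so large that $\sigma_2^2=V_0\sigma_1^2/(V_0+\sigma_1^2)$ has a limit greater than $\kappa^2$. Let $\mathbb P$ be the law with the following independent components.

- The bank has noise level one.
- For $g\le M'$, the main residual block is $N(0,\rho\xi_gI)$ given an independent copy $\xi_g$ of $\xi$.
- Every other residual block is $N(0,\rho_0I)$.
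- The fitted components satisfy $Z\mid\tilde\theta\sim N(\tilde\theta,\sigma_1^2I)$ for an auxiliary $\tilde\theta\sim N(0,V_0I)$.

For $v\ge\sigma^2$, the law $N(0,vI)$ is a location mixture of Gaussians with covariance $\sigma^2I$. Marginally $Z\sim N(0,(V_0+\sigma_1^2)I)$, and all the residual variances exceed one. The observed data under $\mathbb P$ therefore follow a mixture of model laws with $\sigma=1$. It suffices to bound $\mathbb P(\mathrm{RW}>\kappa)$ from below, computing $\mathrm{RW}$ with $\sigma=1$.

Let $\widetilde{\mathcal E}$ be the event that some reported set $C_g$ misses $\tilde\theta_{g1}$.

**Lemma 9** (Short sets miss the auxiliary target)**.** *We have $\mathbb P(\widetilde{\mathcal E}^c,\ \mathrm{RW}\le\kappa)\to0$.*

*Proof.* By (10) and $\rho_0<\kappa_*^2$, the expected fraction of regions $g>M'$ that are withheld tends to zero. Thus $|\widehat{\mathcal S}|\to\infty$ in probability.

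Given the data and the procedure's randomization, the $\tilde\theta_{g1}$ are independent Gaussians with variance $\sigma_2^2$. Each $C_g$ covers with probability at most $2\Phi(|C_g|/(2\sigma_2))-1$, which is concave in $|C_g|$. If $|\widehat{\mathcal S}|=j\ge1$ and $\mathrm{RW}\le\kappa$, the arithmetic–geometric mean and Jensen inequalities bound simultaneous coverage by
$$\big\{2\Phi(\kappa z_{1-\gamma/(2j)}/\sigma_2)-1\big\}^j.$$
This tends to zero as $j\to\infty$, because $\kappa/\sigma_2$ stays below a constant less than one. □

### B.3 Reweighting to a larger noise level

For $g\le M'$, the variable $W_g=Q_g/(r\rho)$ has the law of $W$. The main test fails exactly when $W_g\ge x_*S^2$. Put
$$e_g=e^{-t(W_g-x_*S^2)},\qquad y_g=e_g\mathbf 1\{W_g\ge x_*S^2\},\qquad y_g'=e_g\mathbf 1\{g\notin\widehat{\mathcal S}\}I_g.$$
Here $I_g=1$, except for the two-axis rule in Case II, where $I_g=\mathbf 1\{Q_{H,g}/k_H\le Q_g/k\}$.

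Lemma 8 and the choice of $n$ give
$$\frac{n^2}{M'\varphi_*}\le\frac{CKnm}{M\sqrt\ell}\le CK\Delta.\tag{16}$$
Since $\varphi_*\le1$ and $M\to\infty$, this implies $n\le M'$. Let $L$ and $L'$ be the averages of $\prod_{g\in\mathcal A}y_g$ and $\prod_{g\in\mathcal A}y'_g$ over all $n$-element sets $\mathcal A\subseteq\{1,\dots,M'\}$.

**Lemma 10** (Transfer of coverage)**.** *We have $\mathbb E[L'\mathbf 1_{\widetilde{\mathcal E}}]\le\gamma\,\mathbb EL'$.*

*Proof.* Fix $\mathcal A$, and let $\mathbb P_{\mathcal A}$ have density proportional to $\prod_{g\in\mathcal A}e_g$ with respect to $\mathbb P$. This density factorizes, so the components stay independent. The bank errors now have density proportional to
$$\exp\{-mS^2/2+ntx_*S^2\}=\exp\{-mS^2/(2\sigma_1^2)\}.$$
Thus the bank and $Z-\tilde\theta$ both have noise level $\sigma_1$.

In Case I, the main block of each $g\in\mathcal A$ becomes a mixture of centered spherical Gaussians with variances
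$$\frac{\rho}{\xi^{-1}+2t/r}\ge\frac\rho{1+\epsilon}\ge\sigma_1^2.$$
The other residual variances also exceed $\sigma_1^2$. Hence $\mathbb P_{\mathcal A}$ is a mixture of model laws with noise level $\sigma_1$ and coefficient vector $\tilde\theta$. Validity gives $\mathbb P_{\mathcal A}(\widetilde{\mathcal E}\mid\widehat{\mathcal S})\le\gamma$.

In Case II, $R$ has a Lebesgue density and is independent of $\tilde\theta$. Given $(R,\tilde\theta)$, the remaining data follow the model with noise level $\sigma_1$, and that conditional law does not involve $\nu$. Residual validity gives $\mathbb P_{\mathcal A}(\widetilde{\mathcal E}\mid\widehat{\mathcal S},R)\le\gamma$.

In either case,
$$\mathbb E_{\mathcal A}\Big[(\mathbf 1_{\widetilde{\mathcal E}}-\gamma)\prod_{g\in\mathcal A}\mathbf 1\{g\notin\widehat{\mathcal S}\}I_g\Big]\le0.$$
Multiply by the normalizing constant of $\mathbb P_{\mathcal A}$ and average over $\mathcal A$. □

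### B.4 Moments of the weight

**Lemma 11.** *For fixed $K$,*
$$\mathbb EL\ge\varphi_*^n(1-C/K^2),\qquad \mathbb EL^2\le\varphi_*^{2n}e^{CK\Delta},\qquad \mathbb E|L-L'|=o(\varphi_*^n).$$

*Proof.* Given $S$, the $y_g$ are independent, lie in $[0,1]$, and have mean $\varphi(x_*S^2)$. Lemma 8, the inequality $a^n\ge1-n(1-a)$ on $[0,1]$, and $\mathrm{Var}(S^2)=2/m$ give
$$\mathbb EL=\mathbb E\,\varphi(x_*S^2)^n\ge\varphi_*^n\left(1-\frac{Cn}{m\varsigma^2}\right)\ge\varphi_*^n(1-C/K^2).$$

Let $O$ be the size of the intersection of two independent uniform $n$-subsets of $\{1,\dots,M'\}$. Since $y_g^2\le y_g$, we have $\mathbb EL^2\le\mathbb E\varphi_*^{2n-O}$. Also $\mathbb E\binom Oj\le\binom nj(n/M')^j$, so
$$\mathbb E\varphi_*^{-O}\le\mathbb E(1+\varphi_*^{-1})^O\le\left(1+\frac n{M'\varphi_*}\right)^n.$$
The second bound follows from (16).

For the pooled rule, $L=L'$. For the two-axis rule in Case I, $y_g'\ge y_g$, and they differ only when the H test fails. Chernoff's bound gives
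$$\mathbb P(Q_{H,g}\ge k_HS^2\mid S)\le2^{r_H/2}e^{-k_HS^2/(4\rho_0)}.$$
The choice of $\epsilon$ ensures $tx_*\le\epsilon N\le k_H/(4\rho_0)$. Therefore
$$\mathbb E(y_g'-y_g\mid S)\le C\,\mathbb Ee^{-tW}\le C(1+2t/r)^{-r/2}\le Ce^{-t/2}.$$
Conditional independence gives $\mathbb E(L'-L)\le(\varphi_*+Ce^{-t/2})^n-\varphi_*^n$. This is $o(\varphi_*^n)$, because
$$ne^{-t/2}/\varphi_*\le Cme^{-c\ell}\to0$$
by $m=O(M^2)$ and $\log M=o(\ell)$.

For the two-axis rule in Case II, an H failure implies a main failure on $\{I_g=1\}$. Thus $y_g'=y_gI_g$. Since $n=1$, chi-square tail bounds and (10) give $\mathbb E|L-L'|\le\mathbb P(I_1=0)\le Ce^{-cN}$. Meanwhile $1/\varphi_*\le Cm$ is at most polynomial in $N$. □

### B.5 Completion of the proofs

*Proof of Theorem 2, part 3, and Theorem 3, part 2.* Take $K$ so large that $C/K^2\le1/2$ in Lemma 11, and put $\Lambda=L/\mathbb EL$. Lemmas 10 and 11 give
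$$\mathbb E\Lambda=1,\qquad \mathbb E\Lambda^2\le\frac{e^{CK\Delta}}{(1-C/K^2)^2}=O(1),\qquad \mathbb E[\Lambda\mathbf 1_{\widetilde{\mathcal E}}]\le\gamma+o(1).$$
By Lemma 9 and the Cauchy–Schwarz inequality, $\mathbb E[\Lambda\mathbf 1\{\widetilde{\mathcal E}^c,\mathrm{RW}\le\kappa\}]\to0$. Hence
$$\mathbb E[\Lambda\mathbf 1\{\mathrm{RW}>\kappa\}]\ge1-\gamma-o(1).\tag{17}$$
A second application of Cauchy–Schwarz gives $\mathbb P(\mathrm{RW}>\kappa)\ge(1-\gamma-o(1))^2/\mathbb E\Lambda^2$, which proves (9).

If $\Delta\to0$, combine (17) with $\mathbb E|\Lambda-1|\le(\mathbb E\Lambda^2-1)^{1/2}$ to obtain
$$\liminf\ \sup_{\theta,\nu,\sigma}\mathbb P(\mathrm{RW}>\kappa)\ge1-\gamma-\{(1-C/K^2)^{-2}-1\}^{1/2}.$$
The left side does not depend on $K$. Let $K\to\infty$. □

*Proof of Corollary 4.* Suppose $m_I\to\infty$, and put $\delta=1/m_I$. Let $\bar\sigma^2$ be the second bank's sum of squares divided by the $\delta$ quantile of $\chi^2_{m_I}$. This bound is independent of the other data and falls below $\sigma^2$ with probability $\delta$. Moreover $\bar\sigma/\sigma\to1$ in probability. The intervals in (5) with this $\bar\sigma$ are therefore valid and attain factor one. This argument does not use $m=O(m_*)$, so it also gives the first row of Table 1.

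Conversely, consider a subsequence on which $m_I$ is constant. Add $m_I$ independent standard normal errors to $\mathbb P$. Let $\Lambda_I$ be their likelihood ratio for noise level $\sigma_1$ against noise level one. It has mean one and is independent of $(L,L')$. Lemma 9 is unchanged, and Lemma 10 holds with $L'\Lambda_I$ in place of $L'$.

Since $\sigma_1$ converges, $\Lambda_I$ converges in $L^1$ by Scheffé's lemma. As $\Lambda$ is independent of $\Lambda_I$ and bounded in $L^2$, the products $\Lambda\Lambda_I$ are uniformly integrable. This gives (17) with $\Lambda\Lambda_I$ in place of $\Lambda$. Uniform integrability then keeps $\mathbb P(\mathrm{RW}>\kappa)$ away from zero for every $\kappa<\kappa_*$. □
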